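\documentclass[leqno,12pt]{article}
\usepackage[margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\vspace{-2cm} Minimal enclosing balls from few geodesics\\ in dimension two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a tree, two furthest-point computations and one midpoint locate the center of a minimal enclosing ball. In a general space of nonpositive curvature, the standard method built from furthest points and geodesics reaches relative accuracy $\epsilon$ in $O(1/\epsilon)$ steps. We determine what happens in between. In every two-dimensional Hadamard space, $O(\log(1/\epsilon))$ such operations suffice, with an absolute constant and no further information about the space. The same holds under a positive upper curvature bound, with the usual restriction on the diameter. This order is optimal even in the Euclidean plane, and in dimension three the worst-case complexity is already of order $1/\epsilon$.
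\end{abstract}

\medskip

Given a bounded set $A$ in a metric space $(X,d)$, the smallest ball about a point $x$ that contains $A$ has radius $f(x)=\sup_{a\in A}d(x,a)$. The \emph{minimal enclosing ball problem} asks for a minimizer of $f$, called a \emph{center} of $A$. We write $r=\inf f$, and for a tolerance $\epsilon\in(0,1]$ we call $x$ an \emph{$\epsilon$-center} if $f(x)\le(1+\epsilon)r$.

Suppose that any two points $x,y\in X$ are joined by a unique geodesic segment $[x,y]$. For $t\in[0,1]$, write $(1-t)x+ty$ for the point of that segment at distance $t\,d(x,y)$ from $x$. Several well-known algorithms for the problem then belong to the following class.

\begin{definition}\label{def:method}
A \emph{geodesic method} is a deterministic procedure that starts from one given point of $A$ and has access to $X$ and $A$ through three \emph{operations}. For points $x,y$ that it has already obtained, it may
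\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item obtain a point of $A$ furthest from $x$;
\item obtain the point $(1-t)x+ty$, for any $t\in[0,1]$ that it chooses;
\item evaluate $d(x,y)$.
\end{enumerate}
Its output is one of the points that it has obtained.
\end{definition}

One example is Handler's algorithm for locating a facility on a tree \cite{Handler}. It passes twice to a furthest point and returns the midpoint of the two points so found, which is exactly the center. In Gromov hyperbolic spaces the same procedure has an error controlled by the hyperbolicity constant \cite{Chepoi}. A second example is the iteration of B\u{a}doiu and Clarkson \cite{BC}, which repeatedly moves a prescribed fraction of the way towards a furthest point. That iteration was studied on manifolds in \cite{AN}, and in general spaces of nonpositive curvature in \cite{LLN}. In the latter setting, Goodwin and Lewis \cite{GL} recently showed that it finds an $\epsilon$-center in $O(1/\epsilon)$ steps, a rate obtained earlier for manifolds in \cite{CK}. Under a positive upper curvature bound and a restriction on the diameter, they proved the estimate $O(1/\epsilon^2)$.

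Goodwin and Lewis present these two examples side by side, and the contrast prompts a question. Trees are the one-dimensional spaces of nonpositive curvature. \emph{How much of the efficiency of Handler's algorithm survives in higher dimensions?} The table gives our answer. It shows the number of operations that the best geodesic method needs to find an $\epsilon$-center, in the worst case over complete spaces of nonpositive curvature.

\begin{center}
\begin{tabular}{lll}
Spaces & Operations & Source\\ \hline
trees & at most $3$ & \cite{Handler}\\
dimension at most $2$ & $\Theta(\log(1/\epsilon))$ & Theorems \ref{thm:main} and \ref{thm:plane}\\
dimension at most $n$, for any $n\ge3$ & $\Theta(1/\epsilon)$ & \cite{GL} and Theorem \ref{thm:three}
\end{tabular}
\end{center}

\noindent
Our main result is the upper bound in the second row. Theorem \ref{thm:kappa} extends it to positive curvature bounds.

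We recall the terminology from \cite{BH}. A \emph{Hadamard space} is a complete geodesic space with the CAT(0) property: for all points $x,y,z$ and all weights $\alpha,\beta\ge0$ summing to one,
\begin{equation}\label{eq:cat}
d^2(\alpha x+\beta y,z)~\le~\alpha d^2(x,z)+\beta d^2(y,z)-\alpha\beta d^2(x,y).
\end{equation}
In such a space, each point has a unique nearest point in any nonempty closed convex set $C$, the distance function $\dist(\cdot,C)$ is convex, and
\begin{equation}\label{eq:travel}
d\big((1-t)x+ty,\,(1-t)x+tz\big)~\le~t\,d(y,z)\qquad(0\le t\le1).
\end{equation}
See \cite[II.2.2, II.2.4, II.2.5]{BH}. The objective $f$ is convex and has a unique minimizer $x_A$ \cite[II.2.7]{BH}. Applying \eqref{eq:cat} along $[x_A,x]$, taking the supremum over $z\in A$ and letting the weight on $x$ tend to zero gives the standard estimate
\begin{equation}\label{eq:growth}
f^2(x)~\ge~r^2+d^2(x,x_A).
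\end{equation}

By the \emph{dimension} of $X$ we mean the supremum of the covering dimensions of its compact subsets. Under an upper curvature bound this number is the geometric dimension of Kleiner \cite{Kleiner}. It enters our argument only through the following case of Helly's theorem, in the form proved by Ivanov \cite[Theorem 1.1]{Ivanov}.
\begin{quote}
Consider a uniquely geodesic space of dimension at most two, in which geodesics depend continuously on their endpoints. A finite family of convex sets has a common point provided that every subfamily with at most three members does.
\end{quote}

Two-dimensional Hadamard spaces include the hyperbolic plane, simple polygons with their shortest-path metrics, products of two trees, and CAT(0) square complexes such as the space of phylogenetic trees with five leaves \cite{LMO}. They can be very far from planar. For instance, in the recent examples of three points with noncompact closed convex hull \cite{Goodwin,Lytchak}, the ambient space is a two-dimensional cone over a graph.

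We work first under the following hypotheses.

\begin{assumption}\label{A}~
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(X,d)$ is a Hadamard space of dimension at most two.
\item The set $A\subset X$ is bounded and contains at least two points.
\item For every $x\in X$, the supremum defining $f(x)$ is attained.
\end{enumerate}
\end{assumption}

\noindent
We denote closed balls by $B(a,\rho)$. For a nonempty finite set $S\subset A$ we write
\[
f_S(x)=\max_{a\in S}d(x,a)
\qquad\mbox{and}\qquad
C_S(\rho)=\{x: f_S(x)\le\rho\}=\bigcap_{a\in S}B(a,\rho).
\]

Logarithmic dependence on $\epsilon$ is known for algorithms with richer access to particular spaces. The closest such work, \cite{GLLN}, treats finite CAT(0) cubical complexes by running a Euclidean cutting plane method in the coordinates of one cell after another. On manifolds there are cutting plane bounds based on volume \cite{Rusciano}, and in symmetric spaces there are interior-point methods \cite{HNW}. A geodesic method has no coordinates, volumes or tangent vectors at its disposal, and it cannot prolong a segment beyond an endpoint. For geodesic methods under Assumption \ref{A}, we know of no earlier bound better than $O(1/\epsilon)$.

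Our substitute for cutting planes comes from trees. A closed convex set $C$ in a tree is \emph{gated} \cite{DS}: every geodesic from a point $x$ into $C$ passes through the nearest point to $x$ in $C$. In dimension two, intersections of balls retain this property approximately. The error is at most the largest distance from $x$ to a single ball, which may be far smaller than the distance from $x$ to the intersection.

\begin{lemma}\label{lem:gate}
Suppose that Assumption \ref{A} holds, that $C=C_S(\rho)$ is nonempty, and that $f_S(x)\le\rho+\delta$, where $\delta\ge0$. Let $p$ be the nearest point to $x$ in $C$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every point $y\in C$ satisfies $\dist(p,[x,y])\le\delta$.
\item There exist points $a,b\in S$, possibly equal, whose midpoint $m$ satisfies $\dist(p,[x,m])\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $s=d(x,p)$. To prove (a), consider the family of convex sets consisting of the balls $B(a,\rho)$ for $a\in S$, the ball $B(x,s)$, and the tube
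\[
T=\{z\in X:\dist(z,[x,y])\le\delta\}.
\]
A subfamily omitting $T$ has the common point $p$, and a subfamily omitting $B(x,s)$ has the common point $y$. Any other subfamily with at most three members is contained in a triple of the form $B(a,\rho)$, $B(x,s)$, $T$. The nearest point to $x$ in $B(a,\rho)$ is within distance $s$ of $x$, because $p\in B(a,\rho)$, and within distance $\delta$ of $x$, because $d(x,a)\le\rho+\delta$. It therefore lies in all three sets. By Helly's theorem, the whole family has a common point. Since $C\cap B(x,s)=\{p\}$, we conclude that $p\in T$.

Part (b) is trivial if $s=0$. Otherwise, the open ball of radius $s$ about $x$ is convex and misses $C$. Since the balls $B(a,\rho)$ have a common point, Helly's theorem shows that this open ball already misses $C_{\{a,b\}}(\rho)$ for some $a,b\in S$. Hence $p$ is also the nearest point to $x$ in $C_{\{a,b\}}(\rho)$. That set contains the midpoint $m$, because $d(a,b)\le d(a,p)+d(p,b)\le2\rho$. Now apply (a) with $\{a,b\}$ in place of $S$.
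\end{proof}

When $A$ is finite, the case $S=A$ and $\rho=r$ is a two-dimensional counterpart of the fact behind Handler's algorithm: \emph{for any point $x$, the center lies within distance $f(x)-r$ of the geodesic from $x$ to the midpoint of some two points of $A$.} This statement fails in $\R^3$. If $A$ is the vertex set of an equilateral triangle and $x$ lies at a small height $h$ above its center, then $f(x)-r$ has order $h^2$, whereas all those geodesics miss the center by a distance of order $h$.

We need a second approximate property of trees: if both ends of a long segment are fairly close to an intersection of balls, then its midpoint is very close.

\begin{lemma}\label{lem:mid}
Suppose that Assumption \ref{A} holds and that $C=C_S(\rho)$ is nonempty. Consider points $x$ and $u$, each within distance $h$ of $C$, at which the value of $f_S$ is at most $\rho+\eta$, where $\eta\ge0$. Then their midpoint $w$ satisfies
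\[
\dist(w,C)~\le~4\eta+\max\{0,\,4h-d(x,u)\}.
\]
\end{lemma}

\begin{proof}
Set $\ell=d(x,u)$, and let $\bar x,\bar u,\bar w$ be the nearest points in $C$ to $x,u,w$. Convexity gives $f_S(w)\le\rho+\eta$, so by Lemma \ref{lem:gate}(a) there are points
\[
y=(1-t)w+t\bar x\qquad\mbox{and}\qquad y'=(1-t')w+t'\bar u,
\]
each within distance $\eta$ of $\bar w$. By \eqref{eq:travel}, the point $y$ is within distance $th$ of $(1-t)w+tx$, and $y'$ is within distance $t'h$ of $(1-t')w+t'u$. These last two points lie on $[x,u]$, on opposite sides of $w$, at distances $t\ell/2$ and $t'\ell/2$ from it. With $\theta=(t+t')/2\in[0,1]$, the triangle inequality therefore yields
\begin{align*}
\theta(\ell-2h)&~\le~d(y,y')~\le~2\eta,\\
2d(w,\bar w)-2\eta&~\le~d(w,y)+d(w,y')~\le~\theta(\ell+2h).
\end{align*}
Since $\ell+2h=3(\ell-2h)+2(4h-\ell)$, we obtain $d(w,\bar w)\le4\eta+\theta(4h-\ell)$.
\end{proof}

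Our method relies on a subroutine that takes a fixed number $K$ of steps towards furthest points, aiming for a target radius $\rho>0$ with tolerance $\tau>0$. Both the subroutine and its analysis are classical in Euclidean space, going back to the relaxation method \cite{Agmon} and Polyak's stepsize \cite{Polyak}.

\begin{algorithm}[ht]
\caption{\textsc{Probe}$(y,\rho,\tau)$}\label{alg:probe}
\begin{algorithmic}
\State $y^0\gets y$
\For{$k=0,1,\dots,K-1$}
\State find a point $a^k\in A$ furthest from $y^k$
\State \textbf{if} $d(y^k,a^k)\le\rho+\tau$ \textbf{then} \emph{succeed}, returning the point $y^k$
\State $y^{k+1}\gets$ the point of $[y^k,a^k]$ at distance $\rho$ from $a^k$
\EndFor
\State \emph{fail}, returning the set $S=\{a^0,\dots,a^{K-1}\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:probe}
Suppose that Assumption \ref{A} holds, and set $R=\tau\sqrt K$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
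\item If Algorithm \ref{alg:probe} fails, then $d(y,z)>R$ for all $z\in C_S(\rho)$.
\item If some point $z$ satisfies $f(z)\le\rho$ and $d(y,z)\le R$, then Algorithm \ref{alg:probe} succeeds, and the point that it returns is within distance $R$ of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
A step from $y^k$ to $y^{k+1}$ has length $\sigma=d(y^k,a^k)-\rho>\tau$. Set $\alpha=\rho/(\rho+\sigma)$ and $\beta=1-\alpha$. For any point $z\in B(a^k,\rho)$, inequality \eqref{eq:cat} gives
\[
d^2(y^{k+1},z)~\le~\alpha d^2(y^k,z)+\beta\rho^2-\alpha\beta(\rho+\sigma)^2
~=~\alpha\big(d^2(y^k,z)-\sigma^2\big).
\]
As $0<\alpha<1$, the step reduces the squared distance to $z$ by more than $\tau^2$. Summing over $K$ steps proves (a). The point $z$ in (b) belongs to $B(a,\rho)$ for every $a\in A$, so (a) rules out failure, and no step increases the distance to $z$.
\end{proof}

Probes alone are slow when the sublevel sets of $f$ are long and thin. To travel along such a set, we head for the midpoint of two points found by a failed probe. By Lemma \ref{lem:gate}, for the right pair this route stays close to the unknown geodesic to $x_A$, and a second probe corrects the discrepancy. It remains to decide how far to travel. For this purpose we keep, along with the current point $x$, a second point $u$ satisfying nearly the same upper bound on $f$. Lemma \ref{lem:mid} will show that we can safely travel twice the distance $d(x,u)$.

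Algorithm \ref{alg:main} implements this plan, with $K=72^2$. The number $U$ is an upper bound on $f(x)$, and $\delta$ is the decrease that we hope for. As in subgradient level methods \cite{GK}, we halve $\delta$ whenever it proves too ambitious. We call each pass through the main loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Enclosing Ball in Dimension Two}\label{alg:main}
\begin{algorithmic}
\Require $x\in A$ and $\epsilon\in(0,1]$
\State $u\gets$ a point of $A$ furthest from $x$
\State $\ell_0\gets d(x,u)$, \quad $U\gets2\ell_0$, \quad $\delta\gets\ell_0$
\Loop
\State $\ell\gets d(x,u)$, \quad $w\gets\frac12x+\frac12u$, \quad $\tau\gets\delta/36$, \quad $R\gets2\delta$
\If{\textsc{Probe}$(w,U-2\tau,\tau)$ succeeds, returning $y$,}
\State $v\gets$ whichever of $x$ and $u$ is further from $y$
\State $x\gets y$, \quad $u\gets\frac12y+\frac12v$, \quad $U\gets U-\tau$ \Comment{descent}
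\Else
\State $S\gets$ the set returned by that probe
\ForAll{$a,b\in S$ with $d(x,\frac12a+\frac12b)\ge2\ell+2R$}
\State $z\gets$ the point of $[x,\frac12a+\frac12b]$ at distance $2\ell+2R$ from $x$
\State run \textsc{Probe}$(z,U,\tau)$
\EndFor
\If{one of these probes returns a point $y$ with $d(x,y)\ge2\ell$}
\State $u\gets y$ \Comment{stretch}
\ElsIf{$\delta>\epsilon\ell_0/2$}
\State $u\gets w$, \quad $\delta\gets\delta/2$ \Comment{refinement}
\Else
\State \Return $x$
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
If Assumption \ref{A} holds, then Algorithm \ref{alg:main} returns an $\epsilon$-center after at most
\[
219\,\big\lceil\log_2(4/\epsilon)\big\rceil
\]
rounds. The number of operations in each round is bounded by an absolute constant.
\end{theorem}

\begin{proof}
The second statement is clear, since $|S|\le K$. We begin by checking that every round starts with
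\begin{equation}\label{eq:invariant}
f(x)\le U\qquad\mbox{and}\qquad f(u)\le U+\tau.
\end{equation}
Initially, $f(x)=\ell_0$ and $f(u)\le2\ell_0$. In a descent we have $f(y)\le U-\tau$ and $f(v)\le U+\tau$, so the value of $f$ at their midpoint is at most $U$, and \eqref{eq:invariant} holds after the update. In a stretch, the successful probe ensures $f(y)\le U+\tau$. In a refinement, $f(w)\le U+\tau/2$, and $\tau$ is halved. This proves \eqref{eq:invariant}. In particular $U\ge r$ throughout. The starting point lies in $A$, so $0<\ell_0\le2r$. Hence $\tau\le r/18$, and all target radii passed to the probes are positive.

The heart of the proof is the following claim.
\begin{equation}\label{eq:claim}
\mbox{\emph{Any round in which $r\le U-\delta$ is a descent or a stretch.}}
\end{equation}
Consider such a round, and suppose that its first probe fails, returning $S$. The two sets
\[
C=C_S(U-\delta)\quad\subset\quad C'=C_S(U-2\tau)
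\]
contain $x_A$. Let $p$ be the nearest point to $x$ in $C$, and set $s=d(x,p)$, so that $d(u,p)\le s+\ell$. By \eqref{eq:invariant} and convexity, at each of the points $\frac{11}{12}x+\frac1{12}p$ and $\frac{11}{12}u+\frac1{12}p$ the value of $f_S$ is at most $U+\tau-\delta/12=U-2\tau$. Thus $x$ and $u$ are both within distance $h=(s+\ell)/12$ of $C'$. Since $R=72\tau=\tau\sqrt K$, we can combine Lemma \ref{lem:probe}(a) with Lemma \ref{lem:mid}, applied to $C'$ with $\eta=3\tau$, to obtain
\begin{equation}\label{eq:key}
R~\le~\dist(w,C')~\le~\frac\delta3+\max\Big\{0,\frac{s-2\ell}3\Big\}.
\end{equation}
As $R>\delta/3$, it follows that
\begin{equation}\label{eq:far}
s~\ge~2\ell+3R-\delta.
\end{equation}

Now apply both parts of Lemma \ref{lem:gate} to $x$ and $C$. We find $a,b\in S$ and points
\[
q\in[x,\tfrac12a+\tfrac12b]\qquad\mbox{and}\qquad q'\in[x,x_A],
\]
each within distance $\delta$ of $p$. By \eqref{eq:far}, $d(x,q)\ge s-\delta\ge2\ell+2R$. The algorithm therefore examines the pair $a,b$, and the corresponding point $z$ has the form $(1-t)x+tq$ with $t\in[0,1]$. The point $z'=(1-t)x+tq'$ lies on $[x,x_A]$, so $f(z')\le U$. Moreover, \eqref{eq:travel} gives
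\[
d(z,z')~\le~d(q,q')~\le~2\delta~=~R.
\]
By Lemma \ref{lem:probe}(b), the probe from $z$ succeeds and returns a point $y$ within distance $R$ of $z'$. Then $d(y,z)\le2R$, so $d(x,y)\ge2\ell$. The round is a stretch, which proves \eqref{eq:claim}.

We finish by counting rounds. The parameter $\delta$ takes at most $n=\lceil\log_2(4/\epsilon)\rceil$ values, so there are at most $n-1$ refinements. When it first takes each value we have $U-r\le2\delta$: this is clear initially, and after a refinement it follows from \eqref{eq:claim}. Each descent lowers $U$ by $\delta/36$, and $U\ge r$, so there are at most $72n$ descents in all.

To count the stretches we follow the length $\ell$. A stretch at least doubles it, and a refinement halves it. After a descent it is at least a quarter of its previous value, because $d(y,v)\ge\ell/2$. On the other hand, \eqref{eq:invariant} implies that we always have
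\[
\ell~\le~f(x)+f(u)~\le~2U+\tau~<~8\ell_0.
\]
The number $j$ of stretches completed at any time thus satisfies $2^j\,4^{-72n}\,2^{-(n-1)}<8$, so $j\le145n+1$. Consequently the algorithm stops, after at most
\[
72n+(145n+1)+(n-1)+1~\le~219n
\]
rounds. In the final round, \eqref{eq:invariant} and \eqref{eq:claim} give $f(x)-r\le U-r<\delta\le\epsilon\ell_0/2\le\epsilon r$.
\end{proof}

In dimension two, Theorem \ref{thm:main} replaces the error $O(1/N)$ after $N$ operations, proved in \cite{GL}, by an error exponentially small in $N$. By \eqref{eq:growth}, the distance from the output to $x_A$ is also exponentially small. The bound involves no lower curvature bound, no local compactness and no nondegeneracy of $A$. For finite $A$ it amounts to $O(|A|\log(1/\epsilon))$ distance evaluations and $O(\log(1/\epsilon))$ points computed on geodesics. We have not tried to optimize the constant, which is very large: the proof allows of the order of $K^3$ operations per round. The theorem determines the order of the complexity, and we make no claim about the practical performance of the algorithm.

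The argument tolerates constant factors in each of its geometric ingredients, so it extends to the CAT($\kappa$) spaces considered in \cite{GL}. For the definition of these spaces, see \cite[II.1]{BH}.

\begin{assumption}\label{B}
Conditions (ii) and (iii) of Assumption \ref{A} hold, and $(X,d)$ is a complete CAT($\kappa$) space, for some $\kappa>0$, with dimension at most two and diameter less than $\frac{\pi}{2\sqrt\kappa}$.
\end{assumption}

\noindent
After rescaling, we may take $\kappa=1$. Geodesics are unique and depend continuously on their endpoints \cite[II.1.4]{BH}, so Helly's theorem applies. The center exists and is unique \cite[II.2.7]{BH}, and the same is true of nearest points in nonempty closed convex sets \cite[Proposition 3.5]{EF}. On the unit sphere, the distance from a point is convex on the open hemisphere about that point, so by comparison each function $d(\cdot,a)$ is convex on $X$. The remaining ingredients change as follows.

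\begin{lemma}\label{lem:kappa}
Suppose that Assumption \ref{B} holds with $\kappa=1$, and set $\Lambda=6$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Inequality \eqref{eq:travel} holds with its right-hand side multiplied by $\Lambda$.
\item Lemma \ref{lem:gate} holds with $\Lambda\delta$ in place of $\delta$ in both conclusions.
\item Lemma \ref{lem:mid} holds with $\Lambda\eta$ and $\Lambda h$ in place of $\eta$ and $h$ in the conclusion.
\item Lemma \ref{lem:probe} holds with $R=\tau\sqrt{K/2}$, provided that $R\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By comparison, it suffices to work in the open hemisphere about a point $x$ of the unit sphere. At distance $s$ from $x$, the derivative of the map $y\mapsto(1-t)x+ty$ has singular values $t$ and $\sin(ts)/\sin s$. Both are at most $\pi t/2$, and the hemisphere is convex.

(b) Tubes need no longer be convex. However, the proof of Lemma \ref{lem:gate}(a) shows that $p$ belongs to \emph{every} convex set $T$ containing $y$ and $B(x,\delta)$. It suffices to find such a set within distance $\Lambda\delta$ of $[x,y]$; the second conclusion then follows from the first as before. If $\delta\ge\pi/12$, take $T=X$. Otherwise, let $o$ be the midpoint of $[x,y]$ and define
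\[
T=\big\{z\in X:\ \sin\dist(z,[x,y])\le2\sin\delta\,\cos d(z,o)\big\}.
\]
This set contains $y$. It contains $B(x,\delta)$, because on that ball $d(z,o)\le\frac\pi4+\frac\pi{12}=\frac\pi3$. Its points satisfy $\dist(z,[x,y])\le\frac\pi2\cdot2\sin\delta\le\Lambda\delta$.

To see that $T$ is convex, we use the Euclidean cone over $X$, which is a CAT(0) space \cite[II.3.14]{BH}. At the point with radius $t$ and direction $z$, the distance to the convex subcone over $[x,y]$ is $t\sin\dist(z,[x,y])$, and the Busemann function of the ray in direction $o$ has the value $-t\cos d(z,o)$. Both functions are convex, so the cone over $T$ is a sublevel set of a convex function. Geodesics in the cone project onto geodesics in $X$ \cite[I.5.10]{BH}, so $T$ is convex.

(c) Repeat the proof of Lemma \ref{lem:mid}, using (a) and (b).

(d) Consider a step of length $\sigma>\tau$ and a point $z\in B(a^k,\rho)$. Note that $\rho<\pi/2$. Form a spherical comparison triangle for $y^k,a^k,z$, marking comparison points by bars. The convex cap of radius $\rho$ about $\bar a^k$ contains $\bar z$, and its nearest point to $\bar y^k$ is $\bar y^{k+1}$. Unless $\bar z=\bar y^{k+1}$, the angle at $\bar y^{k+1}$ between $\bar y^k$ and $\bar z$ is therefore at least $\pi/2$. In either case, the spherical law of cosines and the CAT(1) inequality give
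\[
\cos d(y^k,z)~\le~\cos\sigma\,\cos d(\bar y^{k+1},\bar z)~\le~\cos\sigma\,\cos d(y^{k+1},z).
\]
The function $\psi(s)=-\log\cos s$ is increasing on $[0,\frac\pi2)$, where it satisfies $\psi(s)\ge s^2/2$, and it satisfies $\psi(s)\le s^2$ on $[0,1]$. Thus each step reduces $\psi(d(\cdot,z))$ by more than $\tau^2/2$, while $d(y,z)\le R$ implies $\psi(d(y,z))\le K\tau^2/2$. Both conclusions follow as in Lemma \ref{lem:probe}.
\end{proof}

The resulting complexity bound is independent of $\kappa$, and it does not deteriorate as the diameter approaches the limit in Assumption \ref{B}. In dimension two it improves on the estimate $O(1/\epsilon^2)$ of \cite{GL}. In particular, it applies to the union of two spherical caps used as an illustration there.

\begin{theorem}\label{thm:kappa}
If Assumption \ref{B} holds, then Algorithm \ref{alg:main}, with different absolute constants, returns an $\epsilon$-center using at most $M\log_2(4/\epsilon)$ operations, where $M$ is an absolute constant.
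\end{theorem}

\begin{proof}
We modify the algorithm by starting from $\delta=\ell_0/(4\Lambda^2)$ and using
\[
\tau=\frac{\delta}{36\Lambda},\qquad R=2\Lambda^2\delta,\qquad K=2(72\Lambda^3)^2.
\]
The algorithm is invariant under rescaling, so suppose $\kappa=1$. Then $R=\tau\sqrt{K/2}$ and $R\le\ell_0/2<1$, so all parts of Lemma \ref{lem:kappa} apply. The proof of \eqref{eq:invariant} is unchanged.

In the proof of \eqref{eq:claim}, we move from $x$ and $u$ towards $p$ by the fraction $\frac1{12\Lambda}$ instead of $\frac1{12}$. Since $\delta/(12\Lambda)=3\tau$, we again arrive in $C'$, so we may take $h=(s+\ell)/(12\Lambda)$. With $\eta=3\tau$ we have $4\Lambda\eta=\delta/3$ and $4\Lambda h=(s+\ell)/3$. Hence \eqref{eq:key} and \eqref{eq:far} hold exactly as written. The points $q$ and $q'$ are now within distance $\Lambda\delta$ of $p$. Since $R\ge(\Lambda+1)\delta$, we still have
\[
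d(x,q)~\ge~s-\Lambda\delta~\ge~2\ell+2R
\qquad\mbox{and}\qquad
d(z,z')~\le~\Lambda\,d(q,q')~\le~R,
\]
and \eqref{eq:claim} follows.

There are at most $\lceil\log_2(2/\epsilon)\rceil$ refinements. There are at most $288\Lambda^3$ descents before the first of them, that being the initial value of $U/\tau$, and at most $72\Lambda$ descents for each later value of $\delta$. As before, the number of stretches is at most twice the number of descents, plus the number of refinements, plus two. The accuracy of the output again follows from \eqref{eq:invariant} and \eqref{eq:claim}.
\end{proof}

We end with two examples showing that Theorem \ref{thm:main} is sharp. The first concerns the rate, and adapts the familiar resisting-oracle argument for bisection.

\begin{theorem}\label{thm:plane}
For any geodesic method that requests at most $N$ furthest points, there are a finite set $A\subset\R^2$ and a starting point for which the output $x$ satisfies
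\[
f^2(x)~\ge~\big(1+2^{-10N-13}\big)\,r^2.
\]
\end{theorem}

\begin{proof}
We may suppose that the method makes exactly $N$ requests. Set $n=N+2$, $w_k=32^{-k}$ and $h_k=(1-5w_k^2)^{1/2}$. Define $t_1=0$ and $t_k=t_{k-1}\pm15w_k$ for $k=2,\dots,n$, with signs to be chosen. Let $A$ be the union of the four-point sets
\[
V_k=\{(t_k\pm w_k,\ \pm h_k)\}\qquad(k=1,\dots,n).
\]
Whatever the signs, each interval $[t_{k+1}-w_{k+1},t_{k+1}+w_{k+1}]$ lies in the middle half of its predecessor, so
\begin{equation}\label{eq:nested}
|t_j-t_k|+w_j~\le~w_k/2\qquad(j>k).
\end{equation}
The squared distance from $(t_n,0)$ to each point of $V_n$ is $1-4w_n^2$. For $k<n$, its squared distance to each point of $V_k$ is at most $\frac94w_k^2+1-5w_k^2$, which is smaller. Since $V_n$ is symmetric about $(t_n,0)$, we deduce $x_A=(t_n,0)$ and $r<1$.

Every point $(\xi,\zeta)$ obtained by the method has $|\zeta|\le1$. Its largest squared distance to a point of $V_k$ is
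\[
\phi_k=(|\xi-t_k|+w_k)^2+(|\zeta|+h_k)^2.
\]
For $j>k$ we have $(|\zeta|+h_j)^2-(|\zeta|+h_k)^2\le3(1-h_k^2)=15w_k^2$, and \eqref{eq:nested} gives $|\xi-t_j|+w_j\le|\xi-t_k|+w_k/2$. Therefore
\[
\phi_k-\phi_j~\ge~w_k|\xi-t_k|+\tfrac34w_k^2-15w_k^2.
\]
If $|\xi-t_k|\ge15w_k$, then all points of $A$ furthest from $(\xi,\zeta)$ lie in $V_1\cup\dots\cup V_k$, regardless of the later signs.

Start the method at a point of $V_1$. For $k=2,\dots,N+1$, when it makes request number $k-1$ at a point $(\xi,\zeta)$, choose the sign in $t_k$ so that $|\xi-t_k|\ge15w_k$, and answer with a furthest point in $V_1\cup\dots\cup V_k$. Every answer is correct for the final set $A$. Finally, choose the sign in $t_n$ in the same way, using the output $x$. Then $d(x,x_A)\ge15w_n$, and \eqref{eq:growth} gives $f^2(x)-r^2\ge225\cdot2^{-10N-20}\ge2^{-10N-13}r^2$.
\end{proof}

The second example concerns the dimension. It consists of a narrow triangular cone with a prism erected on each of its three faces, and one point of $A$ in each prism. The center is the apex, but a geodesic can come only slightly closer to the apex than its endpoints do. The radial estimate is reminiscent of those used for cones in \cite{Goodwin,Lytchak}.

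\begin{theorem}\label{thm:three}
For each integer $N\ge1$ there are a three-dimensional Hadamard space $X$ and a three-point set $A\subset X$ such that every point $x$ obtained from $A$ by at most $N$ operations satisfies
\[
f^2(x)~\ge~\Big(1+\frac1{41N}\Big)r^2.
\]
\end{theorem}

\begin{proof}
Set $c=\frac{2N}{2N+1}$, and choose unit vectors $e_1,e_2,e_3\in\R^3$ with pairwise inner products $c$. Let $Q$ be the convex cone that they generate. Writing a point $q\in Q$ as $\sum_i\lambda_ie_i$ with $\lambda_i\ge0$, we see that
\begin{equation}\label{eq:narrow}
\ip{e_k}{q}~\ge~c\sum_i\lambda_i~\ge~c|q|\qquad(k=1,2,3).
\end{equation}
Let $G_i$ be the face of $Q$ generated by the two vectors other than $e_i$. Construct $X$ by attaching to $Q$ the three Euclidean cones $W_i=G_i\times\R_+$, identifying $G_i\times\{0\}$ with $G_i$. This space has dimension three, and it is a Hadamard space by three applications of Reshetnyak's gluing theorem \cite[II.11.1]{BH}. Let $P\colon X\to Q$ be the map that fixes $Q$ and discards the last coordinate in each $W_i$.

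We claim that all points $x,y\in X$ and $z\in[x,y]$ satisfy
\begin{equation}\label{eq:slow}
|Pz|~\ge~c\min\{|Px|,|Py|\}.
\end{equation}
For some ordering $i,j,k$ of the indices, both $x$ and $y$ lie in the convex subspace $Y=Q\cup W_i\cup W_j$. Each of the three cones forming $Y$ contains $e_k$. Set $\mu=\min\{\ip{e_k}{Px},\ip{e_k}{Py}\}$, and define $\Phi\colon Y\to Y$ by the formula
\[
\Phi(q)=q+\max\{0,\ \mu-\ip{e_k}{Pq}\}\,e_k,
\]
interpreted in any of the three cones that contains $q$. The map $\Phi$ sends each cone into itself, and acts on it as the Euclidean projection onto a halfspace. It therefore does not increase lengths of paths, so it is nonexpansive on $Y$. It fixes $x$ and $y$, so by uniqueness of geodesics it fixes $z$. Thus $|Pz|\ge\ip{e_k}{Pz}\ge\mu$, and \eqref{eq:slow} follows from \eqref{eq:narrow}.

Let $v$ be the unit vector in the direction $e_1+e_2+e_3$, and let $g_i$ be the unit vector bisecting $G_i$. The angle $\theta$ between $v$ and $g_i$ satisfies
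\[
\sin^2\theta~=~1-\frac{(2+4c)^2}{(3+6c)(2+2c)}~=~\frac{1-c}{3(1+c)}~=~\frac1{3(4N+1)},
\]
and by symmetry the orthogonal projection of $v$ onto the plane of $G_i$ is $(\cos\theta)g_i$. Let $A$ consist of the three points $a_i=\big((\tan\theta)g_i,\,1\big)\in W_i$.

Permuting the indices cyclically defines an isometry of $X$ that preserves $A$ and hence fixes $x_A$. Its fixed points are the points $\lambda v$ with $\lambda\ge0$. Any path from $\lambda v$ to $a_i$ meets $G_i$ at some point $g$, so its length is at least
\[
\sqrt{\lambda^2\sin^2\theta+|(\lambda\cos\theta)g_i-g|^2}+\sqrt{1+|g-(\tan\theta)g_i|^2}.
\]
By the Euclidean triangle inequality, it follows that
\[
d^2(\lambda v,a_i)~\ge~(1+\lambda\sin\theta)^2+(\lambda\cos\theta-\tan\theta)^2~=~\lambda^2+\sec^2\theta.
\]
Since $d(0,a_i)=\sec\theta$, we conclude that $x_A=0$ and $r=\sec\theta$.

Each point of $A$ has $|Pa_i|=\tan\theta=r\sin\theta$. By \eqref{eq:slow} and induction, any point $x$ obtained in at most $N$ operations satisfies $d(x,x_A)\ge|Px|\ge c^Nr\sin\theta$. Since $c^{2N}\ge1/e$ and $3e(4N+1)\le41N$, the result follows from \eqref{eq:growth}.
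\end{proof}

Because $(1+\epsilon)^2\le1+3\epsilon$, a geodesic method guaranteed to find an $\epsilon$-center needs at least $\frac1{10}\log_2(1/\epsilon)-2$ operations in the worst case over planar sets, and at least $\frac1{123\epsilon}$ in the worst case over three-dimensional Hadamard spaces. This completes the table. In particular, the rate proved in \cite{GL} for Hadamard spaces has the optimal order from dimension three onwards. The obstruction in Theorem \ref{thm:three} is geometric rather than a lack of information. By \eqref{eq:slow}, it persists if the method knows $X$ and $A$ completely, and even if at each of its $N$ steps it adjoins all geodesics between the points obtained so far, the operation called threading in \cite{Berdellima}.

\end{document}
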